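# Matching While Learning When Workers Can Start Over

Claude

*Autonomous unpublished manuscript*

**Abstract.** Johari, Kamble and Kanoria showed that a platform with a limited supply of jobs can learn the types of workers who stay $N$ periods at a regret of $O(\log N)$ per worker. We determine how far this guarantee extends when a worker may discard her history and register again. Call a market *rationed* if, at the full-information prices, some worker type is strictly worth employing and another is strictly not. Logarithmic regret survives exactly in the markets that are not rationed.

In a rationed market where workers know their types, the optimal regret is $(D+o(1))\sqrt N$, and we characterize $D$. When workers do not know their types, it is generically $\Theta(\sqrt N)$. It is always at least $\exp(c(\log N)^{1/(d+1)})$, where $d$ is the number of types on the margin of employment. For every $d$, we construct a market that attains this bound up to the constant $c$.

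**Key words:** matching, learning, capacity constraints, cheap pseudonyms, lower bounds.

## 1. Introduction

An online labor platform knows a worker through the history of her account. It gives jobs to new accounts to find out who holds them, and withholds scarce jobs from accounts that perform poorly. A worker with a poor record may therefore prefer to open a new account.

Johari, Kamble and Kanoria (2016), henceforth JKK, solved the learning problem for workers who cannot do this. Their policy, DEEM, loses $(C+o(1))\log N$ per worker relative to full information, and the constant $C$ is optimal. They leave strategic behavior open. We ask whether their guarantee can be strengthened to hold when workers can start over.

The question arises only because of capacity constraints. Suppose that a worker keeps a fixed share of her output. With unlimited jobs, any restart that helps her also helps the platform. With scarce jobs, the platform wants some workers to stay idle, and those workers want to be tested again.

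Consider one job type with capacity $1/2$, and three worker types of mass $1/3$ each, with success probabilities $1/4$, $1/2$ and $3/4$. Without restarts, the optimal regret per period is asymptotic to $\log N/(6N\log 3)$. But a weak worker who restarts every period under DEEM works for a constant fraction of her life. To discourage this, the platform must make newcomers wait, which wastes the time of strong workers. If workers know their types, we show that the optimal regret per period becomes
$$\frac{1+o(1)}{\sqrt{12N}}.$$
Theorem 1 gives the corresponding constant for every rationed market.

If workers do not know their types, the platform has a second instrument. An idle worker will keep her account if she believes that it may later reveal a useful skill. Each failed test weakens this belief, so the platform must spread its tests over her lifetime. Theorem 2 shows how much this can achieve. With $d$ hidden skills the regret per worker can fall to $\exp(\Theta((\log N)^{1/(d+1)}))$, but in no rationed market is it polylogarithmic.

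Section 2 discusses related work and Section 3 gives the model. Section 4 defines our main policy, and Section 5 states the results and sketches the arguments. Section 6 concludes. Full proofs follow in the appendices.

## 2. Related literature

**Matching while learning.** JKK extend the finite-parameter bandit theory of Agrawal et al. (1989) to capacity constraints, and Hsu et al. (2018) study a queueing version. Workers are passive in both models. We take from JKK the use of shadow prices and the correction of job loads along alternating paths. Ahuja and van der Schaar (2016) study dynamic matching with a different incentive problem, hidden effort.

**Cheap pseudonyms.** The idea that newcomers must pay dues when identities are free is due to Friedman and Resnick (2001), who study cooperation in repeated games. Xiao and van der Schaar (2013) give rating mechanisms that resist re-entry when new accounts are costly enough. The preprint *Liquid Reputation for a World of Agents* (2026) deters re-entry by limiting a newcomer's exposure and charging for identities. In bandits, Shin et al. (2022, 2023) obtain sublinear regret against agents who replicate their arms. We know of no earlier determination of the optimal regret under free re-entry and capacity constraints.

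**Sequential analysis and dynamic incentives.** A restarting worker's earning rate is a Gittins index; see Katehakis and Veinott (1987) for the link with restarts. The decreasing dual process in Lemma 3 is familiar from consumption under borrowing constraints (He and Pagès 1993). Our closed form uses the identity of Spitzer (1956) and involves the $\mathcal L$-number of Lorden (1977). Deferred rewards (Lazear 1979) and gradual disclosure (Ely and Szydlowski 2020) are known ways to keep an agent engaged. Section 5.2 uses both, in a setting where the only source of news is the outcome of a job.

## 3. The model and the optimization problem

### 3.1. The market

We use the continuum model of JKK. Worker type $i\in\mathcal I$ has mass $\rho_i>0$, with $\sum_i\rho_i=1$. Job type $j\in\mathcal J$ has capacity $\mu_j>0$ per period. Both sets are finite. Workers arrive at a constant rate, live $N$ periods, and do one job per period. A match of $i$ with $j$ succeeds independently with probability $A(i,j)$.

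The empty job $\kappa\in\mathcal J$ has unlimited capacity and $A(i,\kappa)=0$. A worker assigned to it is *idle*, and all other jobs are *real*. The platform knows $(\rho,\mu,A,N)$ but not individual types.

As in JKK, the rows of $A$ are distinct and *generalized imbalance* holds: no nonempty set of worker types has total mass equal to the total capacity of a set of job types. We also assume $A(i,j)\in[a,1-a]$ for real $j$, where $a>0$. Constants $c,K>0$ depend only on the market, and $N$ is large.

### 3.2. The benchmark

Let $V^*$ be the maximum of $\sum_{i,j}\rho_ix(i,j)A(i,j)$ over row-stochastic matrices $x$ satisfying
$$\sum_i\rho_ix(i,j)\le\mu_j\qquad\text{for all }j.\tag{1}$$
The shadow prices $p_j$ are unique (JKK, Proposition 3), and $p_\kappa=0$. Put
$$U(i)=\max_j\,[A(i,j)-p_j],\qquad \Delta(i,j)=U(i)-A(i,j)+p_j,\qquad \mathcal J(i)=\{j:\Delta(i,j)=0\}.$$

**Definition 1.** Type $i$ is *essential* if $\kappa\notin\mathcal J(i)$, *excluded* if $\mathcal J(i)=\{\kappa\}$, and *marginal* otherwise. These sets of types are denoted $\mathcal I_+$, $\mathcal I_-$ and $\mathcal I_0$. The market is *rationed* if $\mathcal I_+$ and $\mathcal I_-$ are both nonempty.

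In a rationed market every real job has a positive price and is fully used. Generalized imbalance then forces $d:=|\mathcal I_0|\ge1$.

### 3.3. Restarts and regret

A *worker-history-only* (WHO) policy assigns jobs, possibly at random, using only the history of the account. We let the platform commit to a finite menu of WHO policies, from which each new account picks one. Menus only strengthen our lower bounds. As in JKK, there are no fees.

At the start of any period a worker may *restart*: she closes her account and opens one with an empty history. Her type and departure date do not change, and the platform cannot link her accounts. She observes her jobs and outcomes, and maximizes the expectation of her *earnings* $S$, the number of her successes. An *informed* worker knows her type. An *uninformed* worker starts with the prior $\rho$.

A menu and a possibly mixed best response determine the expected fraction $x(i,j)$ of her life that type $i$ spends on job $j$. The pair is *feasible* if (1) holds. Its *lifetime regret* is $R=N\big(V^*-\sum_{i,j}\rho_ix(i,j)A(i,j)\big)$, so the per-period regret of JKK is $R/N$. By strong duality,
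$$R=N\sum_{i,j}\rho_ix(i,j)\Delta(i,j)+N\sum_{j\ne\kappa}p_j\Big(\mu_j-\sum_i\rho_ix(i,j)\Big),\tag{2}$$
and every term is nonnegative. Let $R_N^{\rm inf}$ and $R_N^{\rm un}$ be the infima of $R$ over feasible pairs, for informed and uninformed workers respectively.

The next lemma is used in all lower bounds, and the one after it in all upper bounds.

**Lemma 1.** Fix a menu and a worker strategy $\sigma$. There is a WHO policy, their *composite*, that produces the same law of jobs and outcomes for every type. A worker facing the menu can imitate any rule for running and restarting the composite.

By strict complementarity (Goldman and Tucker 1956), some optimal $x^*$ has $x^*(i,j)>0$ exactly when $j\in\mathcal J(i)$. Fix any such $x^*$.

**Lemma 2.** There are $\delta>0$ and a set $Y$ of row-stochastic matrices, all between $x^*/2$ and $2x^*$ entrywise, with the following property. Suppose that a menu depends continuously on $y\in Y$, and that for every $y$ every best response satisfies $\max_{i,j}|x(i,j)-y(i,j)|\le\delta$. Then some $y$ and some best response are feasible and make the second sum in (2) zero.

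## 4. Wait, identify, exploit: a policy for workers who restart

### 4.1. Probation schemes

Let $h_n$ list an account's first $n$ real jobs and their outcomes $r_1,\dots,r_n$. A *scheme* $\xi$ of depth $k$ specifies, for each $h_n$ with $n<k$, a wait $w(h_n)\ge0$ and a distribution for the real job that follows the wait. Waits are measured in units of $\sqrt N$ periods. Writing $\mathbb E_i$ for expectation under type $i$, define
$$b_i(\xi)=\mathbb E_i\sum_{n<k}w(h_n),\qquad g_\ell(\xi)=\max_{1\le\tau\le k}\frac{\mathbb E_\ell\sum_{n\le\tau}r_n}{\mathbb E_\ell\sum_{n<\tau}w(h_n)},$$
where $\tau$ ranges over stopping times of $(h_n)$. Thus $b_i$ is the expected wait of type $i$, and $g_\ell\in(0,\infty]$ is the best earning rate that type $\ell$ can get by restarting.

For excluded $\ell$, let $\beta_\ell=\min_{j\ne\kappa}\Delta(\ell,j)/A(\ell,j)>0$, attained at job $j_\ell$. This is the least regret at which the platform can give her one success. Define
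$$D_k=\inf_{(\xi_i)_{i\in\mathcal I_+}}\Big[\sum_{i\in\mathcal I_+}\rho_iU(i)\,b_i(\xi_i)+\sum_{\ell\in\mathcal I_-}\rho_\ell\beta_\ell\max_{i\in\mathcal I_+}g_\ell(\xi_i)\Big],\qquad D=\lim_{k\to\infty}D_k,\tag{3}$$
where the infimum is over schemes of depth $k$. The limit exists because truncating a scheme increases neither $b_i$ nor $g_\ell$, so $D_k$ is nondecreasing.

**Proposition 1.** In a rationed market, $0<D<\infty$. Moreover, for every $k$ there is a scheme of depth $k$ with $g_\ell\le1$ for all $\ell\in\mathcal I_-$ and $b_i\le K$ for all $i\notin\mathcal I_-$.

### 4.2. The policy

Let $k=\lceil\log^2N\rceil$ and $T=\lceil N^{2/3}\rceil$. Choose $m=O(\log N)$ so that $m$ real jobs, taken in rotation, identify any type with error probability at most $N^{-3}$. The inputs are a menu of schemes of depth $k$, numbers $\gamma_\ell$ bounding $g_\ell$ on that menu, $\varepsilon>0$, and $y\in Y$. Each account passes through three phases.

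1. **Wait.** Follow the chosen scheme, idling $\lceil\sqrt N\,w(h_n)\rceil$ periods before job $n+1$. Stop after $k$ real jobs or $T$ idle periods, whichever comes first.
2. **Identify.** Assign $m$ real jobs and label the account using only their outcomes.
3. **Exploit.** For a label $i\notin\mathcal I_-$, draw each job from $y(i,\cdot)$. For an excluded label $\ell$, assign $j_\ell$ with probability $(\gamma_\ell+\varepsilon)/(A(\ell,j_\ell)\sqrt N)$ in each period, and idle otherwise.

The last rule pays an excluded worker slightly more than she could earn by restarting.

### 4.3. The constant via an example

**Proposition 2.** Consider one real job with capacity $\mu$, and three types with success probabilities $\alpha_L<\alpha_M<\alpha_H$, where $\rho_H<\mu<\rho_H+\rho_M$. Then
$$D=2\sqrt{\frac{\rho_L\rho_H(\alpha_M-\alpha_L)(\alpha_H-\alpha_M)}{\mathcal L}},\qquad \mathcal L=\exp\Big(-\sum_{n\ge1}\frac{1-\mathrm{TV}_n}{n}\Big),$$
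where $\mathrm{TV}_n$ is the total variation distance between $\mathrm{Bin}(n,\alpha_L)$ and $\mathrm{Bin}(n,\alpha_H)$. In the market of Section 1, $D=1/\sqrt{12}$.

In that market an optimal scheme is simple: wait $w$, work until failures outnumber successes, and repeat. A strong worker waits $3/2$ times on average, and a weak worker earns $1/2$ per wait. The cost in (3) is $w/8+1/(6w)$, whose minimum is $1/\sqrt{12}$.

## 5. Main results

**Theorem 1 (informed workers).** In every rationed market, $R_N^{\rm inf}=(D+o(1))\sqrt N$.

**Theorem 2 (uninformed workers).**

1. In every rationed market with $d$ marginal types,
$$\exp\big(c(\log N)^{1/(d+1)}\big)\le R_N^{\rm un}\le K\sqrt N.$$
2. If in addition some excluded $\ell$ has $A(\ell,j)\ne A(i,j)$ for all $i\notin\mathcal I_-$ and all real $j$, then $R_N^{\rm un}=\Theta(\sqrt N)$.
3. For every $d\ge1$ there is a rationed market with $d$ marginal types in which
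$$R_N^{\rm un}=\exp\big(\Theta((\log N)^{1/(d+1)})\big).$$

**Theorem 3.** If the market is not rationed, then $R_N^{\rm inf}$ and $R_N^{\rm un}$ are both $O(\log N)$.

The upper bound in Theorem 1 uses one menu item per essential type. All other upper bounds use a single WHO policy.

### 5.1. Proof sketch

**Informed workers.** If the regret is $R$, essential workers are idle for $O(R)$ periods, so new accounts get a job within $O(R)$ periods. An excluded worker can then earn $\Omega(N/R)$ by restarting, and all her work causes regret. Hence $R=\Omega(\sqrt N)$. Applying this argument to the first $k$ jobs gives $D_k$.

**Uninformed workers.** An idle worker keeps her account only if the platform gives her wasteful jobs or she is sufficiently likely to be marginal. Let $\lambda\approx\log R$, and let $\Lambda_i$ be the likelihood ratio of marginal type $i$ against an excluded type. We track $\sum_i\Lambda_i^{1/\lambda}$ along unlucky histories. It falls by $\Omega(\lambda^{-d})$ in a step that shrinks the expected remaining life by a factor of at most $e^{O(\lambda)}$. After $O(\lambda^d)$ steps, only wasteful jobs can retain her. This forces $\log N=O(\lambda^{d+1})$.

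### 5.2. Markets with hidden skills

The markets for Theorem 2(3) have several skill dimensions, as in JKK's Section 5.2. There are types $L,M_1,\dots,M_d,H$, each of mass $\rho=1/(d+2)$. There are real jobs $0,1,\dots,d$, each of capacity $\rho/(d+0.9)$. Set $A(H,j)=3/4$ for all real $j$, set $A(M_j,j)=2/3$ for $j\ge1$, and let all other real entries be $1/3$. Job $0$ detects $H$ but says nothing about which other type a worker has.

Let $x^*$ give all of job $0$ to $H$, split the rest of $H$'s time equally among the other real jobs, and give what remains of job $j$ to $M_j$. The prices $p_j=2/3$ certify that this is optimal. Type $H$ is essential, $L$ is excluded, and each $M_j$ is marginal, with $0<x^*(M_j,j)\le1/19$. Generalized imbalance holds.

Put
$$q=\lceil(\log N)^{1/(d+1)}\rceil,\qquad s_n=Ne^{-nq},\qquad \eta=\frac{2^{-q-2}3^{-dq}}{d+1},\qquad W=\lceil18e^q/\eta\rceil=e^{O(q)}.$$
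An account of age $t$ has $N-t$ *periods left*. Let $X_j$ be its successes minus its failures on job $j\ge1$. A *trial* of $j$ assigns job $j$ until $X_j$ falls below its value at the start of the trial. Given $y\in Y$, the policy runs as follows and idles at all other times.

1. **Screening.** Alternate a wait of $W$ periods with a spell on job $0$, which lasts until its failures outnumber its successes. After $k=\lceil\log^2N\rceil$ jobs in total, use $m=O(\log N)$ more jobs of type $0$ to decide whether the worker is $H$, with error at most $N^{-3}$. If she is, draw all later jobs from $y(H,\cdot)$. Otherwise continue below.
2. **Round 0.** When $\lfloor N/3\rfloor$ periods are left, run trials of $1,\dots,d$ in turn. In this round only, each period of trial $j$ is worked with probability $6y(M_j,j)$ and is idle otherwise. Cut the round off when $\lfloor s_1\rfloor$ periods are left.
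3. **Rounds $n=1,\dots,q^d$.** Start round $n$ as soon as round $n-1$ is over and at most $s_n$ periods are left. Run trials of all $d$ jobs, in increasing order of $X_j$ at the start of the round. Each trial but the last is stopped as *passed* once $X_j$ has risen by $q$. The first trial to end without being passed ends the round.

The worker's most promising skill is thus put at risk only after she has had good news about all the others. This lets her hope last through $q^d$ rounds.

## 6. Conclusion

The logarithmic guarantee of JKK extends to workers who can start over if and only if the market is not rationed. In a rationed market, the cost of restarts depends on what workers know, or can find out, about themselves.

Our results concern WHO policies without fees, and the construction of Section 5.2 uses the fixed lifetime. We have not determined the leading constants in Theorems 2 and 3.

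## References

Agrawal R, Teneketzis D, Anantharam V (1989) Asymptotically efficient adaptive allocation schemes for controlled i.i.d. processes: Finite parameter space. *IEEE Trans. Automatic Control* 34.

Ahuja K, van der Schaar M (2016) Dynamic matching and allocation of tasks. arXiv:1602.02439.

Ely J, Szydlowski M (2020) Moving the goalposts. *J. Political Economy* 128.

Friedman E, Resnick P (2001) The social cost of cheap pseudonyms. *J. Economics & Management Strategy* 10.

Goldman A, Tucker A (1956) Theory of linear programming. In *Linear Inequalities and Related Systems*.

He H, Pagès H (1993) Labor income, borrowing constraints, and equilibrium asset prices. *Economic Theory* 3.

Hsu WK, Xu J, Lin X, Bell M (2018) Integrating online learning and adaptive control in queueing systems with uncertain payoffs. *ITA Workshop*.

Johari R, Kamble V, Kanoria Y (2016) Matching while learning. arXiv:1603.04549.

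Katehakis M, Veinott A (1987) The multi-armed bandit problem: Decomposition and computation. *Math. Oper. Res.* 12.

Lazear E (1979) Why is there mandatory retirement? *J. Political Economy* 87.

*Liquid Reputation for a World of Agents: Newcomer Exploration, Revocation, and the Cost of Re-entry* (2026). arXiv:2612.38047.

Lorden G (1977) Nearly-optimal sequential tests for finitely many parameter values. *Ann. Statist.* 5.

Shin S, Lee S, Ok J (2022) Multi-armed bandit algorithm against strategic replication. *AISTATS*.

Shin S, Esmaeili S, Hajiaghayi M (2023) Replication-proof bandit mechanism design with Bayesian agents. arXiv:2312.16896.

Spitzer F (1956) A combinatorial lemma and its application to probability theory. *Trans. Amer. Math. Soc.* 82.

Xiao Y, van der Schaar M (2013) Socially-optimal design of service exchange platforms with imperfect monitoring. arXiv:1310.2323.

## A. Appendix to Section 3

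**Proof of Lemma 1.** Under $\sigma$, the probability of a sequence of jobs and outcomes is the product of the outcome likelihoods and a factor that does not depend on the type. So the conditional law of the next job given the past does not depend on the type. This law defines the composite. To imitate a restart of the composite, open a new account and run a fresh copy of $\sigma$ as if newly arrived. ∎

**Proof of Lemma 2.** Let $F$ be the set of jobs that are full under $x^*$. It contains every job with a positive price. In the bipartite support graph of $x^*$, each $j\in F$ is joined by a path to a job outside $F$, since otherwise its component would violate generalized imbalance.

Shifting mass along these paths gives an affine map $z\mapsto y(z)$ with $y(0)=x^*$ that preserves row sums and puts load $\mu_j+z_j$ on each $j\in F$. Choose $\delta$ so small that, on the cube $[-\delta,\delta]^F$, we have $x^*/2\le y(z)\le2x^*$ and every job outside $F$ has slack above $\delta$. Let $Y$ be the image of the cube.

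Map $z$ to the set of vectors $\big(\sum_i\rho_i[y(z)(i,j)-x(i,j)]\big)_{j\in F}$, where $x$ ranges over best responses at $y(z)$. By hypothesis these vectors lie in the cube. There are finitely many pure strategies, and the matrix $x$ of each is continuous in $z$. So the map has nonempty convex values and a closed graph, and Kakutani's theorem gives a fixed point. At that point each $j\in F$ has load exactly $\mu_j$, and the other jobs have slack. ∎

## B. Appendix to Section 4

From now on, $\Lambda_i$ denotes the likelihood ratio of the observed outcomes under type $i$ against a fixed excluded type $\ell$.

**Lemma 3.** Fix the job distributions of a scheme of depth $k$ and weights $\nu_i\ge0$. Let $\bar\Lambda=\sum_i\nu_i\Lambda_i$. The minimum of $\sum_i\nu_ib_i$ over waits satisfying $g_\ell\le1$ equals
$$\sum_{n<k}\mathbb E_\ell\Big[r_{n+1}\min_{t\le n}\bar\Lambda(h_t)\Big].$$

*Proof.* Consider histories $h$ of positive probability and length $|h|<k$, and put $f(h)=\mathbb E_\ell[r_{|h|+1}\mid h]$. We are minimizing $\sum_h\mathbb P_\ell(h)\bar\Lambda(h)w(h)$ over $w\ge0$, subject to
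$$\sum_h\mathbb P_\ell(h)\,\mathbf 1\{\tau>|h|\}\,(w(h)-f(h))\ge0\qquad\text{for every }\tau.$$
By decomposition into level sets, the nonnegative combinations of the functions $\mathbf 1\{\tau>|h|\}$ are exactly the functions $z\ge0$ that do not increase along histories. The dual program therefore maximizes $\sum_h\mathbb P_\ell(h)f(h)z(h)$ over such $z$ with $z\le\bar\Lambda$. The largest such $z$ is the running minimum of $\bar\Lambda$. ∎

**Proof of Proposition 1.** At depth one, $b_i=w(\emptyset)$ and $g_\ell\ge a/w(\emptyset)$. Hence $D\ge D_1>0$.

Now draw real jobs uniformly and take $\nu_i=\mathbf 1\{i\notin\mathcal I_-\}$. Then
$$\min_{t\le n}\bar\Lambda(h_t)\le\sqrt{\bar\Lambda(h_0)\bar\Lambda(h_n)}\le\sqrt{|\mathcal I|}\sum_{i\notin\mathcal I_-}\sqrt{\Lambda_i(h_n)}.$$
The expectation of the right side under $\ell$ decays geometrically in $n$, since the rows of $A$ are distinct. Lemma 3 gives waits with $g_\ell\le1$ and with $\sum_{i\notin\mathcal I_-}b_i$ bounded uniformly in $k$. Adding these waits over all $\ell\in\mathcal I_-$ gives the required scheme, and so $D<\infty$. ∎

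**Proof of Proposition 2.** The price is $\alpha_M$, so $U(H)=\alpha_H-\alpha_M$ and $\beta_L=(\alpha_M-\alpha_L)/\alpha_L$. Scaling all waits by $t$ multiplies $b_H$ by $t$ and divides $g_L$ by $t$. Lemma 3 therefore gives
$$D=2\sqrt{\rho_L\beta_L\,\rho_HU(H)\,\alpha_L\Sigma},\qquad \Sigma=\sum_{n\ge0}\mathbb E_L\min_{t\le n}\Lambda_H(h_t).$$
Spitzer's identity says that, for a random walk $(Z_n)$ with $Z_0=0$ and for $0<z<1$,
$$\sum_{n\ge0}z^n\,\mathbb E e^{\min_{t\le n}Z_t}=\exp\Big(\sum_{n\ge1}\frac{z^n}{n}\,\mathbb E e^{\min(Z_n,0)}\Big).$$
Apply it to $\log\Lambda_H$ and let $z\uparrow1$. Since $\mathbb E_L\min(\Lambda_H(h_n),1)=1-\mathrm{TV}_n$, we get $\Sigma=1/\mathcal L$.

In the market of Section 1, $\log_3\Lambda_H$ is a $\pm1$ walk with drift $-1/2$. Its running minimum spends two steps on average at each level. So $\Sigma=2\sum_{n\ge0}3^{-n}=3$ and $D=1/\sqrt{12}$. ∎

## C. Appendix to Section 5

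**Labels.** A worker opens at most $N$ accounts, so under any strategy she is ever mislabeled with probability at most $N^{-2}$. In the upper bounds we compute as if all labels were correct. This changes each expected count of periods by at most $1/N$, and best responses remain optimal up to $2/N$. These errors are absorbed below. All estimates are uniform in $y\in Y$.

Outside Appendix C.6, let $\Theta$ be the total time a worker spends on unlabeled accounts, and $Q$ the number of real jobs she does in that time. For $i\notin\mathcal I_-$, put $u_i=\sum_jy(i,j)A(i,j)$. These numbers are at least some constant $u>0$, and under any strategy
$$u_i(N-\mathbb E_i\Theta)\le\mathbb E_iS\le u_i(N-\mathbb E_i\Theta)+\mathbb E_iQ.\tag{4}$$

### C.1. Theorem 1: lower bound

Fix $k$, and consider a sequence of feasible pairs with $R=O(\sqrt N)$. For $i\in\mathcal I_+$, let $\pi_i$ be the composite for type $i$'s best response.

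We first extract a scheme $\xi_i$ from $\pi_i$. Run $\pi_i$ until it has assigned $k$ real jobs or $T=\lceil N^{2/3}\rceil$ periods have passed. If real jobs are missing, complete the list with fictitious ones of a fixed type, without further waiting. Given $h_n$, let $\xi_i$ draw the next job from its conditional law, and let $\sqrt N\,w(h_n)$ be the conditional expected idle time before that job. As in Lemma 1, neither depends on the worker's type. Finally add $k/\sqrt N$ to $w(\emptyset)$. Then
$$\sqrt N\,b_i(\xi_i)\le Nx(i,\kappa)+k.\tag{5}$$

By (2), fictitious jobs occur under type $i$ with probability at most $Nx(i,\kappa)/(T-k)=o(1)$. This event involves fewer than $k$ real outcomes, so under any other type its probability is at most $a^{-k}$ times as large.

Fix an excluded $\ell$, and let $\tau$ attain $g_\ell(\xi_i)$. An *attempt* runs $\pi_i$ until real job number $\tau$ or for $T$ periods, whichever comes first. Its expected length is at most $\sqrt N\,\mathbb E_\ell\sum_{n<\tau}w(h_n)$. Its expected earnings are $\mathbb E_\ell\sum_{n\le\tau}r_n-o(1)$, where the first term is at least $a$.

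By Lemma 1, type $\ell$ can repeat attempts until more than $N-T$ periods have passed. Wald's identity shows that her best response satisfies
$$\mathbb E_\ell S\ge(1-o(1))\sqrt N\max_{i\in\mathcal I_+}g_\ell(\xi_i).\tag{6}$$
Equation (2) gives
$$R\ge\sum_{i\in\mathcal I_+}\rho_iU(i)Nx(i,\kappa)+\sum_{\ell\in\mathcal I_-}\rho_\ell\beta_\ell\,\mathbb E_\ell S.$$
With (5) and (6), $R\ge(D_k-o(1))\sqrt N$. Now let $k\to\infty$. ∎

### C.2. Theorems 1 and 2(1): upper bounds

Use the policy of Section 4.2 with all $\gamma_\ell\le K$. Every scheme on the menu has $w(\emptyset)\ge a/\gamma_\ell$, so an account idles for $c\sqrt N$ periods before any real job. Hence
$$Q\le\frac{(k+m)\,\Theta}{c\sqrt N}.\tag{7}$$

Consider an excluded type $\ell$ using any strategy. Given her past and her private randomness, the number of Wait-phase jobs on an account is a stopping time of $(h_n)$. Her expected Wait-phase earnings over all accounts are therefore at most $\gamma_\ell\mathbb E_\ell\Theta/\sqrt N$. Her expected number of Wait-phase jobs is at most $1/a$ times this.

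Reaching Identify takes $k$ such jobs or $T$ idle periods. Her expected number of Identify jobs is thus at most
$$m\Big(\frac{\gamma_\ell}{ak\sqrt N}+\frac1T\Big)\mathbb E_\ell\Theta=o(1)\,\frac{\mathbb E_\ell\Theta}{\sqrt N}.$$
Adding the Exploit phase,
$$(\gamma_\ell+\varepsilon)\frac{N-\mathbb E_\ell\Theta}{\sqrt N}\le\mathbb E_\ell S\le(\gamma_\ell+\varepsilon)\sqrt N-(\varepsilon-o(1))\frac{\mathbb E_\ell\Theta}{\sqrt N}.\tag{8}$$

A worker who picks $\xi$ and never restarts has $\Theta\le2T$ and $\mathbb E_i\Theta\le\sqrt N\,b_i(\xi)+2k+m$.

**Informed workers.** Fix $\varepsilon\in(0,1)$. Since $D_k\le D$, we can offer schemes $(\xi_i)$ whose cost in (3) is at most $D+\varepsilon$. Take $\gamma_\ell=\max_ig_\ell(\xi_i)$, which is bounded uniformly in $N$.

Compare a best response with never restarting, using (4), (7) and (8). Every type has $\mathbb E\Theta=O(T/\varepsilon)$, and hence $\mathbb EQ=o(\sqrt N)$. Each essential type has $\mathbb E_i\Theta\le(b_i(\xi_i)+o(1))\sqrt N$. In particular $x=y+o(1)$, so Lemma 2 applies.

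In the first sum of (2), real jobs on unlabeled accounts contribute $o(\sqrt N)$. The only other contributions come from idle essential workers and from excluded workers in Exploit. Thus
$$\frac{R}{\sqrt N}\le\sum_{i\in\mathcal I_+}\rho_iU(i)b_i(\xi_i)+\sum_{\ell\in\mathcal I_-}\rho_\ell\beta_\ell(\gamma_\ell+\varepsilon)+o(1)\le D+K\varepsilon+o(1).$$
Let $\varepsilon\to0$.

**Uninformed workers.** Offer only the scheme of Proposition 1, with $\gamma_\ell=\varepsilon=1$. By (8), excluded types earn $O(\sqrt N)$ under any strategy, so they do $O(\sqrt N)$ real jobs. Average (4) with weights $\rho_i$, use (7), and compare with never restarting. This gives $\mathbb E_i\Theta=O(\sqrt N)$ for all $i\notin\mathcal I_-$. Lemma 2 and (2) give $R=O(\sqrt N)$. ∎

### C.3. Theorem 3

Each account idles for $W$ periods, is labeled using $m$ jobs, and then follows the row of $y$ for its label. Thus $Q\le m\Theta/W$.

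If no type is excluded, take $W=\lceil2m/u\rceil$. By (4), any strategy earns at most $u_iN-u\,\mathbb E_i\Theta/2$, while never restarting earns at least $u_iN-W-m$. Compare type by type for informed workers, and on average for uninformed workers. In both cases $\mathbb E_i\Theta=O(\log N)$ for all $i$. Lemma 2 and (2) give $R=O(\log N)$.

If no type is essential, take $W=\lceil\varepsilon N\rceil$. Then $Q\le m/\varepsilon$, which also bounds the work of excluded types. The same comparison gives $\mathbb E_i\Theta\le K\varepsilon N$ for $i\notin\mathcal I_-$. So Lemma 2 applies for a small fixed $\varepsilon$. Idleness causes no regret in this market, so $R=O(m/\varepsilon)=O(\log N)$. ∎

### C.4. Theorem 2(2)

We begin with two observations valid in every rationed market. Take a feasible pair with uninformed workers and regret $R$, and let $\pi$ be its composite. First, by Lemma 1, no rule for restarting $\pi$ earns more under the prior than never restarting.

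Second, an essential type is idle for $O(R)$ periods in expectation, and the law of the time of the first real job does not depend on the type. So for $t_0=\lceil K(R+1)\rceil$, the policy $\pi$ assigns a real job within $t_0$ periods with probability at least $1/2$. A *probe* runs $\pi$ afresh until its first real job or for $t_0$ periods. It earns at least $a/2$ in expectation for every type.

Now let $\ell$ be as in part 2, and consider the following deviation. Repeat probes until $\sum_{i\notin\mathcal I_-}\Lambda_i\ge2|\mathcal I|$, then run $\pi$ afresh for the rest of life.

- Type $\ell$ never stops probing with probability at least $1/2$, by Ville's maximal inequality. She earns at least $(a/4)\lfloor N/t_0\rfloor$.
- For $i\notin\mathcal I_-$, probes add i.i.d. bounded increments with mean at least $c$ to $\log\Lambda_i$. By Wald's identity she stops after $O(1)$ probes in expectation. Each period of delay costs at most one success, so she loses $O(t_0)$.
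- Each excluded type gives up at most her earnings under $\pi$, which are $O(R)$.

The deviation is unprofitable, so $\lfloor N/t_0\rfloor=O(t_0)$ and $R=\Omega(\sqrt N)$. ∎

### C.5. Theorem 2(1): lower bound

Keep $\pi$ and $t_0$ from C.4, and fix any excluded $\ell$. We may assume $R\le\sqrt N$. Let $h$ be a history of $\pi$ with positive probability and with $s(h)$ periods left.

**Step 1: the incentive constraint.** For marginal $i$, let $v_i(h)$ be the expected number of future real jobs in $\mathcal J(i)$, given $h$ and type $i$. For every $i$, let $e_i(h)$ be the expected number of her other future real jobs. For nonmarginal $i$ this counts all future real jobs. Put
$$B(h)=1+\sum_i\Lambda_i(h)e_i(h).$$
This is a supermartingale under $\mathbb P_\ell$.

Switching to probes at $h$ earns at least $(a/2)\lfloor s(h)/t_0\rfloor$ and is unprofitable. Write out this inequality and divide by $\mathbb P_\ell(h)$. For $\lambda=\log(Kt_0)$, with $K$ large enough that also $2^\lambda\ge4d$, we obtain
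$$B(h)+\sum_{i\in\mathcal I_0}\Lambda_i(h)v_i(h)\ge e^{-\lambda}s(h).\tag{9}$$

**Step 2: a potential.** Let $\psi_i=\Lambda_i^{1/\lambda}$ and $\Psi=\sum_{i\in\mathcal I_0}\psi_i$.

Suppose that job $j$ has $A(i,j)\ne A(\ell,j)$, and let $\Gamma$ be the likelihood ratio of its outcome. The function $t\mapsto\mathbb E_\ell\Gamma^t$ is convex, equals $1$ at $0$, and is below $1$ at $1/2$. Since $\lambda\ge2$,
$$\mathbb E_\ell\Gamma^{1/\lambda}\le1-c_1/\lambda\tag{10}$$
for a constant $c_1>0$.

*Claim.* There are constants $c_2,K_4>0$ such that, for every integer $n\ge0$,
$$\Psi(h)\le\min\{2d,\ e^{-2}+nc_2\lambda^{-d}\}\quad\Longrightarrow\quad B(h)\ge e^{-K_4\lambda(n+1)}s(h).$$

Write $s=s(h)$. The types with $\psi_i\le e^{-2}$ together contribute at most $de^{-2\lambda}s\le e^{-\lambda}s/4$ to (9). This proves the claim when $\Psi(h)\le e^{-2}$, and in particular for $n=0$. For the induction step, we may assume $\Psi(h)>e^{-2}$ and $B(h)<e^{-\lambda}s/2$.

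**Step 3: separating the marginal types.** Let $K_1\ge2de^2$ be a constant chosen below. Put $\theta_t=(K_1\lambda)^{-t}\max_{i\in\mathcal I_0}\psi_i(h)$. One of the $d$ intervals $[\theta_{t+1},\theta_t)$, $0\le t<d$, contains no $\psi_i(h)$. Call its upper endpoint $\theta$, and let $\mathcal S=\{i\in\mathcal I_0:\psi_i(h)\ge\theta\}$. Then
$$\theta\ge\frac{(K_1\lambda)^{1-d}}{de^2},\qquad \psi_i(h)<\frac{\theta}{K_1\lambda}\le e^{-2}\quad\text{for }i\in\mathcal I_0\setminus\mathcal S.\tag{11}$$

Let $\tau$ be the next period whose job $j$ has $A(i,j)\ne A(\ell,j)$ for some $i\in\mathcal S$. Let $Z$ be the number of periods left at the start of $\tau$, with $Z=0$ if there is no such period.

Until the outcome of period $\tau$, play has the same law under $\ell$ and under each $i\in\mathcal S$. Also, every real $j\in\mathcal J(i)$ has $A(i,j)=p_j>A(\ell,j)$. Hence $v_i(h)\le\mathbb E_\ell[Z\mid h]$ for $i\in\mathcal S$. Since $\Lambda_i(h)\le(2d)^\lambda$, (9) and (11) give
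$$\mathbb E_\ell[Z\mid h]\ge\frac{e^{-\lambda}s}{4d(2d)^\lambda}\ge2e^{-K_2\lambda}s,$$
where $K_2$ depends only on $d$.

Let $E$ be the event that $\tau$ exists and that no $\Lambda_i$ with $i\in\mathcal I_0\setminus\mathcal S$ reaches $de^{K_2\lambda}\Lambda_i(h)$ before it. By Ville's inequality, such a rise has conditional probability at most $e^{-K_2\lambda}$. As $Z\le s$,
$$\mathbb E_\ell[Z\mathbf 1_E\mid h]\ge e^{-K_2\lambda}s.\tag{12}$$

**Step 4: lowering the potential.** Put $K_3=de^{K_2}/a$. On $E$, whatever the outcome of period $\tau$, each $\psi_i$ outside $\mathcal S$ is at most $K_3\theta/(K_1\lambda)$ afterwards.

The terms in $\mathcal S$ do not move before $\tau$. By (10), one of the two outcomes of period $\tau$ lowers their sum by at least $c_1\theta/\lambda$. That outcome has conditional probability at least $a$.

Choose $K_1\ge2dK_3/c_1$, which is possible because $K_3$ does not depend on $K_1$. After that outcome, $\Psi$ is below $\Psi(h)$ by at least $c_1\theta/(2\lambda)$. By (11) this is at least $c_2\lambda^{-d}$ for a constant $c_2>0$. At the resulting history $h'$, the induction hypothesis gives
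$$B(h')\ge\max\{1,\ e^{-K_4\lambda n}(Z-1)\}\ge e^{-K_4\lambda n}Z/2.$$
Optional stopping and (12) yield $B(h)\ge(a/2)e^{-K_2\lambda}e^{-K_4\lambda n}s$. The claim follows with $K_4=K_2+1+\log(2/a)$.

**Step 5: conclusion.** Evaluate $B$ after $\lfloor N/2\rfloor$ periods. Let $G$ be the event that at least $N/4$ of those periods were idle and that $\Lambda_i\le4d$ for all marginal $i$. By (2) and Markov's inequality, $\mathbb P_\ell(G)\ge3/4-O(R/N)\ge1/2$.

On $G$ we have $\Psi\le2d$. The claim with $n=\lceil2d\lambda^d/c_2\rceil$ gives
$$\mathbb E_\ell[B\mathbf 1_G]\ge Ne^{-K\lambda^{d+1}}.$$

On the other hand, $\mathbb E_\ell[B\mathbf 1_G]\le1+\sum_i\mathbb E_i[e_i\mathbf 1_G]$. For nonessential $i$, every job counted by $e_i$ has $\Delta(i,j)>0$, so the term is $O(R)$. For essential $i$, the term is at most $N\mathbb P_i(G)\le4Nx(i,\kappa)=O(R)$. As $R+1\le Ke^\lambda$, we get $\log N\le K\lambda^{d+1}$. Since $\lambda\le\log(R+1)+K$, this is the required bound. ∎

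### C.6. Theorem 2(3)

The lower bound is part 1. We show that the policy of Section 5.2 achieves $R=O(W)$.

Let $\bar{\mathbb E}$ denote expectation when the type is uniform on $\{L,M_1,\dots,M_d\}$. For such a worker, call a real job *useful* if it is job $j$ and her type is $M_j$, and *wasted* otherwise.

At most one of her accounts can reach round 0, because that takes more than $N/2$ periods. Before then she sees only job $0$, which does not distinguish these types. Afterwards, her posterior weights are proportional to $1$ for $L$ and $2^{X_j}$ for $M_j$.

**Step 1: some skill remains plausible.** Define
$$P=\max_{(j_1,\dots,j_d)}\ \sum_{t=1}^dq^{t-1}X_{j_t},$$
where the maximum is over orderings of $1,\dots,d$. It is attained by the increasing order.

Suppose that a round $n\ge1$ ends at its $t$-th trial. It has raised the first $t-1$ scores by $q$ each and lowered the $t$-th by one. The sum for that round's order changes by $-1$ if $t=1$, and by at least $q\cdot q^{t-2}-q^{t-1}=0$ otherwise. So $P$ falls by at most one per round.

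After round 0, every $X_j\ge-1$. Let $\Sigma=\sum_tq^{t-1}\ge q^{d-1}$. At the start of each later round, $\Sigma\max_jX_j\ge P\ge-\Sigma-q^d$, and therefore
$$\max_jX_j\ge-q-1.$$

**Step 2: a running round is valuable.** Suppose that a round $n\ge1$ is running with $s$ periods left, and let $j^*$ be the last job in its order. Then $X_{j^*}\ge-q-1$, and $X_j\le X_{j^*}+q$ for all $j$. So $M_{j^*}$ has posterior probability at least $2^{-q-1}/(d+1)$.

Under $M_{j^*}$, all remaining earlier trials are passed within $dq$ periods with probability at least $3^{-dq}$. The last trial then never ends with probability at least $1/2$. An account kept to age $N$ therefore yields at least $\eta(s-dq)$ further useful jobs in conditional expectation.

**Step 3: restarts forfeit useful jobs.** Let $v_j$ be the expected number of useful jobs of type $M_j$ if she never restarts. In round 0 her earlier trials take $O(1)$ expected time, and her own trial never ends with probability $1/2$. Since $s_1=o(N)$,
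$$v_j=\tfrac12\cdot6y(M_j,j)\cdot\tfrac N3+o(N)=y(M_j,j)N+o(N).\tag{13}$$
No strategy gives her more than $v_j$, since only one account reaches round 0.

Fix any strategy. Put $\bar v=\sum_jv_j/(d+1)$, and let $\Phi=\bar v-\bar{\mathbb E}[\text{useful jobs}]$ be the shortfall. If an account reaches round 0, let $\zeta$ be its number of periods left when she closes it or departs. Otherwise let $\zeta=N$. We claim that
$$\Phi\ge18\,\bar{\mathbb E}\zeta/W-1.\tag{14}$$

If no account reaches round 0, she forfeits $\bar v\ge cN\ge18N/W$.

Otherwise, imagine that the account continues to age $N$, and count the useful jobs in its last $\zeta$ periods. The bound is trivial for $\zeta\le1$. If $\zeta\ge2$, then because $s_{q^d}\le1$ there is $n\in\{1,\dots,q^d\}$ with $s_n<\zeta\le s_{n-1}$. If $\lfloor s_n\rfloor\ge1$, one of rounds $1,\dots,n$ is running when $\lfloor s_n\rfloor$ periods are left. By Step 2 (or trivially, if $\lfloor s_n\rfloor=0$), her conditional expected forfeit is at least
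$$\eta(\lfloor s_n\rfloor-dq)\ge\eta e^{-q}\zeta-1\ge18\zeta/W-1.$$
This proves (14).

**Step 4: restarts gain few other jobs.** Screening one account takes at most $k(W+1)+m$ periods. Her total screening time is therefore at most $\zeta+k(W+1)+m$.

Each spell follows a wait of $W$ periods and, for a type other than $H$, has expected length at most $3$. The $m\le k$ labeling jobs come only after $k$ spell jobs, so they at most double the count. Each trial of a skill that she lacks contains at most $3$ jobs in expectation, and there are at most $d(q^d+1)$ trials. With (14),
$$\bar{\mathbb E}[\text{wasted jobs}]\le6\,\bar{\mathbb E}\zeta/W+O(\log^2N)\le\Phi/3+O(\log^2N).\tag{15}$$
Useful jobs succeed with probability $2/3$, so
$$\bar{\mathbb E}S\le\tfrac23\bar v-\tfrac13\Phi+O(\log^2N).$$
Never restarting earns at least $\frac23\bar v$.

**Step 5: best responses.** Type $H$ earns $\frac34(N-\mathbb E_H[\text{idle time}])$ under any strategy. Each of her spells ends in a new wait with probability at most $1/3$. So never restarting gives her expected idle time at most $3W/2$.

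Compare a best response with never restarting, and use $\log^2N=O(W)$. We obtain
$$\mathbb E_H[\text{idle time}]=O(W),\qquad\Phi=O(W).$$
By (15), the expected number of wasted jobs is $O(W)$. Each $M_j$ falls short of $v_j$ by at most $(d+1)\Phi=O(W)$. Type $H$ does at most $k+m$ screening jobs per $W$ idle periods, hence $O(\log^2N)$ in expectation.

Together with (13), these bounds give $x=y+o(1)$, so Lemma 2 applies. The only remaining terms in (2) are the idle periods of $H$ and the wasted jobs of the other types. Hence
$$R_N^{\rm un}=O(W)=\exp\big(O((\log N)^{1/(d+1)})\big).\qquad∎$$
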